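# Admissibility of linear discriminant analysis with arbitrary number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discriminant analysis (LDA) uses only two sample means to place the boundary between two classes. We ask whether the presence of further classes, whose means are unrelated, allows some other rule to have a uniformly smaller misclassification rate. We give a complete answer for normal classes with equal prior probabilities, a known common covariance matrix and $m\ge2$ training observations each. With $K$ classes in dimension $p$, LDA is admissible if and only if $p=1$ and $K\le4$, or $p=2$ and $K\le3$. Thus a Stein effect appears on the real line with the fifth class, and in the plane with the fourth. In every inadmissible case there is a rule that is strictly better than LDA unless all class means coincide. The results hold at each finite sample size.

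**Short title**: Admissibility of multiclass LDA

## 1 Introduction

LDA assigns a new observation to the class whose sample mean is nearest in Mahalanobis distance. Its multiclass theory mostly compares the resulting error with the Bayes error in large samples. Luo and Qi (2015) gave criteria for the asymptotic optimality of a family of pairwise linear rules with any number of classes. Cai and Zhang (2019) and Bing, Li and Wegkamp (2024) obtained fast rates for regularized rules.

One rule of Luo and Qi, their multiclass version of the method of Shao et al. (2011), locates the boundary between two classes with the help of the sample mean of a third. This keeps the pairwise comparisons compatible, and its accuracy rests on sparsity. It suggests a finite-sample question in which sparsity plays no part. Can the mere presence of other classes be used to lower the error of LDA at every value of the means, and how many classes does this take?

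The closest earlier results point towards a negative answer. Ellison (1962, 1965) proved that the minimum distance rule with known covariance is admissible for every dimension and number of classes. Related results, including unknown covariance, are in Das Gupta (1965), Kiefer and Schwartz (1965) and Nishida (1993). In this literature the class of the new observation is part of the parameter, so a competitor must do at least as well within every class. The usual misclassification rate is an average over the classes, and admissibility for this average is a stronger property. We know of no earlier work on how it depends on the number of classes.

In this paper, we determine all pairs $(p,K)$ for which the stronger property holds. The case $p\ge3$ is the counterpart of the effect of Stein (1956) and needs only one pair of classes. The main content is in dimensions one and two, where the number of classes decides the answer.

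We use the criteria of Blyth (1951) and Stein (1955), guided by the relation between admissibility and recurrence found by Brown (1971). The motion that arises here is constrained, because a class mean can move only when another is close to it. Our use of a close pair to transport other means resembles the mobile cluster arguments for constrained lattice gases (Bertini and Toninelli, 2004).

Section 2 fixes the notation and assumptions. Section 3 states the main theorem and general bounds on the Bayes regret of LDA. Sections 4 and 5 apply these bounds to the admissible and inadmissible cases, and Section 6 is a discussion. The proofs are in Appendix A.

## 2 LDA and admissibility

We write $|\cdot|$ for the Euclidean norm, $\langle t\rangle=1+|t|$, and $\operatorname{avg}$ for a uniform average. Constants $C$ may change from line to line. They may depend on $m,p,K$ and on auxiliary parameters already fixed, but never on the prior. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

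There are $K\ge2$ classes with distributions $N_p(\mu_i,\Sigma)$ and prior probabilities $1/K$. The vector $\mu=(\mu_1,\dots,\mu_K)$ ranges over all of $\mathbb R^{pK}$. Two conditions are assumed throughout.

**Condition 1.** The matrix $\Sigma$ is known and positive definite.

**Condition 2.** Every class has $m$ training observations, where $m\ge2$.

After a linear transformation we may take $\Sigma=I$. Let $z_i$ be the sample mean of class $i$, let $z=(z_1,\dots,z_K)$, and let $x$ be the new observation. The LDA rule is
$$T_{LDA}:\ \text{assign $x$ to the class $i$ that minimizes } |x-z_i|.$$
It belongs to the family of Luo and Qi (2015). For $p=1$ it coincides with the classic LDA rule that uses an estimated variance.

By sufficiency, any rule can be represented by probabilities $T_i(z,x)$ of choosing class $i$. Let $f_i(z,x;\mu)$ be the density of $(z,x)$ when $x$ comes from class $i$. The misclassification rate, averaged over the training sample, is
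$$R_T(\mu)=1-\frac1K\sum_{i=1}^K\int T_i f_i\,dz\,dx .$$

**Definition 1.** A rule $T$ is admissible if no rule $T'$ satisfies $R_{T'}(\mu)\le R_T(\mu)$ for all $\mu$, with strict inequality for some $\mu$.

## 3 Main theorem and bounds on the regret

**Theorem 3.1.** *Under Conditions 1 and 2, $T_{LDA}$ is admissible if and only if*
$$p=1,\ K\le4,\qquad\text{or}\qquad p=2,\ K\le3. \tag{3.1}$$
*If (3.1) fails, there is a rule $T$ with $R_T(\mu)<R_{T_{LDA}}(\mu)$ whenever $\mu_1,\dots,\mu_K$ are not all equal.*

**Remark 1.**

1. When all means are equal, every rule has error $1-1/K$. The exception in the theorem is therefore unavoidable.
2. The answer is not a threshold in the number $pK$ of unknown parameters. LDA is admissible for three classes in the plane, with six parameters, and inadmissible for five classes on the line.
3. For $p=1$ and $K\le4$, classic LDA is also admissible when the variance is unknown, since a dominating rule would dominate at some fixed variance.

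A prior is a finite measure $\pi$ on $\mathbb R^{pK}$. We call a prior or a function symmetric if it is invariant under permutations of the classes. Put
$$h_i=\int f_i\,d\pi,\qquad \delta_\pi=\max_i h_i-h_{T_{LDA}},\qquad \Delta(\pi)=\int\delta_\pi\,dz\,dx .$$
Then $\Delta(\pi)=K\sup_T\int(R_{T_{LDA}}-R_T)\,d\pi$, which we call the regret. The next statement adapts the criteria of Blyth and Stein to this problem.

**Theorem 3.2.**

(a) *Suppose that priors $\pi_n$ have uniformly bounded densities converging pointwise to 1, and that $\Delta(\pi_n)\to0$. Then $T_{LDA}$ is admissible.*

(b) *Suppose that for each $\mu^0$ with $\mu^0_1\ne\mu^0_2$ there is a constant $C(\mu^0)$ such that*
$$\pi\{\mu^0\}\le C(\mu^0)\,\Delta(\pi) \tag{3.2}$$
*for all finitely supported symmetric $\pi$. Then some rule is strictly better than $T_{LDA}$ whenever the means are not all equal.*

We first bound the regret from above.

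**Theorem 3.3.** *There is $c_0>0$ such that, for every symmetric, compactly supported Lipschitz function $\varphi$, the prior with density $\varphi^2$ satisfies*
$$\Delta(\pi)\le C\,\mathcal E(\varphi),\qquad \mathcal E(\varphi)=\int e^{-c_0|\mu_1-\mu_2|^2}\,|\nabla_{\mu_1}\varphi|^2\,d\mu .$$

So the prior may vary at little cost in the coordinate of an isolated mean. For the opposite direction, we show that a prior with small regret cannot vary much when a close pair of means is moved. Define
$$\kappa=\frac1{2m+1},\qquad d=\frac{\mu_1-\mu_2}2,\qquad b=\frac{\mu_1+\mu_2}2,$$
$$a=b+\kappa d,\qquad s=\kappa(mz_1+mz_2+x).$$
For a constant $\beta>0$, a point $c\in\mathbb R^p$ and $y=(y_3,\dots,y_K)$, let
$$k(d,a)=|d|^2e^{-\beta|d|^2}\operatorname*{avg}_{|t|\le\kappa|d|}e^{-2|a+t|},$$
$$u(c;y)=\int k(d,a-c)\prod_{j\ge3}e^{-|\mu_j-y_j|}\,d\pi .$$
This measures the prior mass of configurations with two close but distinct means near $c$ and the other means near $y$. The corresponding local regrets are
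$$r(c;y)=\int \exp\{-|(s,z_3,\dots,z_K)-(c,y)|^{1/2}\}\,\delta_\pi\,dz\,dx,$$
$$\rho(y_4,\dots,y_K)=\iint r(c;y_3,y_4,\dots,y_K)\,dc\,dy_3 .$$
For symmetric $\pi$, the functions $u$, $r$ and $\rho$ are symmetric in the $y_j$. Moving the argument of $r$ or $\rho$ by a distance $t$ changes its value by a factor at most $e^{\sqrt t}$. We refer to this as slow variation. Below, $y$ stands for all arguments not displayed.

**Theorem 3.4.** *There is $\nu\ge1$, depending only on $m,p,K$, with the following property. For every $\eta\in(0,1]$ there are $\beta$ and $C$ such that (a)–(c) hold for all finitely supported symmetric priors and all $c,c',y$.*

(a) *For $K\ge2$,*
$$u(c;y)\le Cu(c';y)+C\langle c-c'\rangle^{1+\eta}\int_{[c,c']}r(t;y)\,|dt| .$$
*For $K\ge3$ the integral along the segment is at most $C\rho(y_4,\dots,y_K)$.*

(b) *For $K\ge4$,*
$$u(c;c,y)\le Cu(c';c',y)+C\langle c-c'\rangle^{\nu}\rho(y).$$

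(c) *For $K\ge4$,*
$$u(c;c',c',y)\le Cu(c';c,c,y)+C\langle c-c'\rangle^{1+\eta}\rho(c',y).$$

**Remark 2.**

1. Part (a) moves a close pair, part (b) lets it carry a third mean, and part (c) exchanges the roles of two pairs. In each case the factor multiplying $u$ does not grow with the distance.
2. Part (c) is not a formal symmetry. The mass on its left side may sit on $\mu_3=\mu_4$, where the kernel on its right side vanishes.

## 4 Admissibility with few classes

**Theorem 4.1.** *If (3.1) holds, there are uniformly bounded, symmetric, compactly supported Lipschitz functions $\varphi_n$ with $\varphi_n\to1$ pointwise and $\mathcal E(\varphi_n)\to0$.*

Together with Theorems 3.2(a) and 3.3, this gives the admissibility half of Theorem 3.1. A radial cutoff suffices when $p(K-1)\le2$. For $(p,K)=(2,3)$ and $(1,4)$, the cutoff is built to be almost independent of the position of a single close pair.

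## 5 Inadmissibility with more classes

**Theorem 5.1.** *Inequality (3.2) holds if $p=1$ and $K\ge5$, if $p=2$ and $K\ge4$, or if $p\ge3$.*

Together with Theorem 3.2(b), this completes Theorem 3.1.

**Remark 3.** Theorem 3.4 explains the thresholds. Moving a pair over a distance $L$ costs $L^{1+\eta}$ times a local regret, which can be averaged over the positions of the other means.

1. In the plane, a second pair ranges over a volume $L^2$, which exceeds the cost.
2. On the line, a second pair gives only $L$, which falls just short. A fifth mean can be spread over a length that is a small power of $L$, and this is enough because $\eta$ may be chosen after $\nu$.

## 6 Discussion

We have determined when LDA with known covariance and equal sample sizes is admissible for the overall misclassification rate. In dimensions one and two, the number of classes alone can produce a uniform improvement. By Ellison's theorem, any such improvement must be worse for some individual class at some $\mu$.

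The dominating rules come from a separation argument. We do not give them explicitly, and we do not claim that they are linear or that the gain is large. The inadmissibility proof uses the known covariance. It does not settle whether the same thresholds hold when $\Sigma$ is estimated.

## Appendix A: Proofs of theorems

Let $\phi_*$ be the $N_p(0,(1+1/m)I)$ density. In place of $(z_1,z_2,x)$ we use the linear coordinates $(v_1,v_2,s)$, where
$$v_1=m(s-z_2),\qquad v_2=m(s-z_1).$$
Then
$$x-s=v_1+v_2,\qquad x-z_1=v_1+(1+\tfrac1m)v_2,\qquad x-z_2=(1+\tfrac1m)v_1+v_2. \tag{A.1}$$
In particular, $|x-z_2|^2-|x-z_1|^2$ is a positive constant times $|v_1|^2-|v_2|^2$.

### A.1 Proof of Theorem 3.2

(a) Suppose $R_T\le R_{T_{LDA}}$ everywhere. Integration against $\pi_n$ gives
$$\int\Big(\max_ih_i-\sum_iT_ih_i\Big)\le\Delta(\pi_n)\to0.$$
By dominated convergence, $h_i\to\phi_*(x-z_i)$ pointwise. Fatou's lemma shows that $T$ chooses the nearest $z_i$ almost everywhere. The two rules therefore have the same risk.

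(b) Put $\Gamma_T=K(R_{T_{LDA}}-R_T)$ and $\epsilon=1/(K!\,C(\mu^0))$. The set of rules is convex and weak-\* compact, and each $\Gamma_T(\mu)$ is affine and continuous in $T$.

Suppose no rule has $\Gamma_T(\mu^0)\ge\epsilon$ and $\Gamma_T\ge0$ everywhere. By compactness, this is already impossible with the second requirement imposed at finitely many points $\mu^1,\dots,\mu^q$. Strict separation of a compact convex set from a closed orthant gives $\lambda_0,\dots,\lambda_q\ge0$ with
$$\sup_T\sum_{l=0}^q\lambda_l\Gamma_T(\mu^l)<\lambda_0\epsilon .$$
Taking $T=T_{LDA}$ shows that $\lambda_0>0$. Put mass $\lambda_l/\lambda_0$ at $\mu^l$, and sum this measure over all permutations of the classes. Since $\Delta$ is subadditive, the result has $\pi\{\mu^0\}\ge1$ and $\Delta(\pi)<K!\epsilon$. This contradicts (3.2).

After relabelling, we obtain for each $\mu^0$ with unequal means a rule with $\Gamma_T\ge0$ everywhere and $\Gamma_T>0$ on a neighbourhood of $\mu^0$. Countably many of these neighbourhoods cover all such points. A mixture of the corresponding rules with positive weights proves (b). ∎

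### A.2 Proof of Theorem 3.3

First let $K=2$. Put $\hat\mu(v,s)=(s+v/(m+1),\,s-v/m)$. Let $\phi_1$ be the centred normal density with covariance $\operatorname{diag}(I/(m+1),I/m)$, and define
$$A(v,s)^2=\int\varphi^2(\mu)\,\phi_1(\mu-\hat\mu(v,s))\,d\mu .$$
Completing squares and using the symmetry of $\varphi$ gives $h_i=\phi_*(x-z_i)A(v_i,s)^2$. By symmetry it suffices to integrate $(h_2-h_1)_+$ over $|v_2|<|v_1|$.

On this set, Minkowski's inequality gives $|A(v_2,s)-A(v_1,s)|\le|v_1|S$. Here, for any $\gamma\in(0,1/2]$,
$$S^2=C\sup_{|v|\le|v_1|}\int|\nabla\varphi|^2\phi_1(\mu-\hat\mu(v,s))\,d\mu\le Ce^{2\gamma|v_1|^2}\int|\nabla\varphi|^2e^{-\gamma|\mu-(s,s)|^2}d\mu .$$
By (A.1), $|x-z_2|\ge|v_1|/m$ and
$$\phi_*(x-z_1)/\phi_*(x-z_2)\ge1+C^{-1}|v_1|(|v_1|-|v_2|).$$
With $A=A(v_1,s)$, we obtain
$$(h_2-h_1)_+\le Ce^{-|v_1|^2/(2m(m+1))}\Big\{|v_1|^2S^2+|v_1|A\big(2S-C^{-1}A(|v_1|-|v_2|)\big)_+\Big\}.$$
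In polar coordinates, the integral of the braces over $|v_2|<|v_1|$ is at most $C\langle v_1\rangle^{p+2}S^2$. Choose $\gamma$ small and integrate over $v_1$ and $s$. This proves the bound with $c_0=\gamma/2$.

For general $K$,
$$\delta_\pi\le\sum_{i\ne j}1\{|x-z_i|\le|x-z_j|\}(h_j-h_i)_+ .$$
In each term, move the integral over the other $K-2$ means outside the positive part and integrate out their sample means. Then apply the two-class bound with those means fixed. ∎

### A.3 Proof of Theorem 3.4

We use a standard form of propagation of smallness for analytic functions.

**Lemma A.1.** *Given $D$, $B\ge1$ and $\eta>0$, there are $\Lambda$ and $C$ with the following property. Let $E\subset\mathbb R^D$ be a box with sides at least $1/B$, contained in the ball of radius $B$. For every entire function $H$ on $\mathbb C^D$ and every $\epsilon\in(0,1]$,*
$$\sup_{|\zeta|\le1}|H|\le\epsilon\sup_{|\zeta|\le\Lambda}|H|+C\epsilon^{-\eta}\int_E|H| .$$

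*Proof.* Expansion in the Legendre polynomials of $E$ gives $B_1>1$ such that $\sup_{|\zeta|\le1}|P|\le B_1^q\int_E|P|$ for polynomials of degree less than $q$. For $\Lambda\ge2B$, Cauchy's estimates show that the Taylor polynomial of this degree differs from $H$ on $|\zeta|\le B$ by at most $2(B/\Lambda)^q\sup_{|\zeta|\le\Lambda}|H|$. For $\Lambda$ large and all $q\ge1$, it follows that
$$\sup_{|\zeta|\le1}|H|\le B_1^{-q/\eta}\sup_{|\zeta|\le\Lambda}|H|+B_1^q\int_E|H| .$$
Take the least $q\ge1$ with $B_1^{-q/\eta}\le\epsilon$. ∎

Write $m_*=m(1+\kappa)$, $z'=(z_3,\dots,z_K)$ and $\mu'=(\mu_3,\dots,\mu_K)$. For $\zeta=(v,s,z')$, put
$$J=\frac{|s-a|^2}{2\kappa}+\frac m2|z'-\mu'|^2,\qquad g(\zeta;\mu)=e^{2d\cdot v-m_*|d|^2-J},\qquad G(\zeta)=\int g\,d\pi .$$
Decomposing the sum of squares about $s$, and using the symmetry of $\pi$, gives
$$h_i=C\exp\Big\{-\frac{|v_1|^2+|v_2|^2}{2m}-\frac{|v_1+v_2|^2}2\Big\}G(v_i,s,z'),\qquad i=1,2. \tag{A.2}$$

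For a function $F$ of $\mu$, let $\bar F$ be its average over the maps
$$(a,d,\mu')\mapsto(a,Od,\mu'),$$
with $O$ uniform on the orthogonal group. For $p=1$ this means $O=\pm1$. Define the entire function
$$H(\zeta)=\int(g-\bar g)\,d\pi=G(v,s,z')-\operatorname{avg}_O G(Ov,s,z').$$
The regret controls $H$ directly where no other sample mean is near $x$. The next lemma extends this control to all real $\zeta$.

**Lemma A.2.** *For each $\eta\in(0,1]$ there is $C_1$ such that, for all real $\zeta$ and $\epsilon\in(0,1]$,*
$$|H(\zeta)|\le\epsilon M(\zeta)+C_1\epsilon^{-1-\eta}e^{C_1|v|^2}r(s;z'),$$
*where*
$$M(\zeta)=\int|d|^2\exp\{(2|v|+C_1)|d|-m_*|d|^2-0.99J\}\,d\pi .$$

*Proof.* Put $\tau=|v|+3$. For any fixed $\Lambda$, and $C_1$ large, we claim that
$$|\nabla_vG(\tilde\zeta)|\le e^{C\tau^2}M(\zeta) \tag{A.3}$$
at all complex points with $|\tilde v|\le|v|+\Lambda$, $|\tilde s-s|\le\Lambda$ and $|\tilde z'-z'|\le\Lambda\tau$.

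Indeed, $\nabla_vG=\int2d\,g\,d\pi$. On $|d|>1$ use $|d|\le|d|^2$. On $|d|\le1$, symmetry allows us to replace $2g$ by $g(b,d)-g(b,-d)$, and the mean value theorem supplies a second factor $|d|$. The shifts and polynomial factors are absorbed by $e^{C\tau^2}$ and the unused part $0.01J$. This proves (A.3), and a bound of the same form follows for $|H(\tilde\zeta)|$.

Choose a box $E$ that is a product of the following cubes:

- a cube of side $1/p$ in $\{1\le|\tilde v|\le\tau\}$, within distance 3 of $v$;
- a cube of side $1/p$ centred at $s$;
- for each $j\ge3$, a cube of side $\tau$ within distance $C\tau$ of $z_j$ and at distance at least $10\tau$ from $s$.

Suppose $(\tilde s,\tilde z')$ lies in these cubes and $|v_2|<|v_1|\le\tau$. By (A.1), LDA chooses class 1. Suppressing $(\tilde s,\tilde z')$, we get from (A.2) that
$$(G(v_2)-G(v_1))_+\le e^{C\tau^2}\delta_\pi .$$
Rotation invariance of Lebesgue measure also gives
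$$\int_{1\le|v_1|\le\tau}|H|\,dv_1\le2\int_{1\le|v_1|\le\tau}\operatorname{avg}_O\,(G(Ov_1)-G(v_1))_+\,dv_1 .$$

Replace $Ov_1$ by $v_2=tOv_1$, with $t$ uniform on $[1-\epsilon_1,1]$ and $\epsilon_1\le1/2$. The error is controlled by (A.3), and $v_2$ has a density bounded by $C/\epsilon_1$. Integration over $(\tilde s,\tilde z')$ yields
$$\int_E|H|\le e^{C\tau^2}\{\epsilon_1M(\zeta)+\epsilon_1^{-1}r(s;z')\}.$$

Apply Lemma A.1 with exponent $\eta/2$ and parameter $\epsilon_2$, centred at $\zeta$ and with the $z'$ variables scaled by $\tau$. Taking $\epsilon_1=\epsilon_2^{1+\eta/2}/2$ gives
$$|H(\zeta)|\le e^{C\tau^2}\{\epsilon_2M(\zeta)+\epsilon_2^{-1-\eta}r(s;z')\}.$$
Finally take $\epsilon_2=\epsilon e^{-C\tau^2}$ and enlarge $C_1$. ∎

**Proof of (a).** For later use, we allow the factors in $u$ to be $e^{-\lambda_j|\mu_j-y_j|}$ with $\lambda_j\in\{1,4\}$. Put $A=C_1+3$ and $\beta=m_*-1/A$. For a coordinate index $l\le p$, define
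$$\omega(\zeta)=-\frac12\frac{\partial}{\partial v^l}\Big\{e^{-A|v|^2-2|s-c-\kappa Av|}\Big\}\prod_{j\ge3}e^{-\lambda_j|z_j-y_j|}.$$
Integrate by parts in $v^l$ and complete squares. Since $a-\kappa d=b$,
$$F(\mu):=\int\omega g\,d\zeta=d^l e^{-\beta|d|^2}\psi_0(b-c)\prod_{j\ge3}\psi_j(\mu_j-y_j).$$
Here $\psi_0\asymp e^{-2|\cdot|}$ and $\psi_j\asymp e^{-\lambda_j|\cdot|}$ are convolutions of these exponentials with Gaussian functions.

The function $F$ changes sign when $\mu_1$ and $\mu_2$ are exchanged, so $\int F\,d\pi=0$. The divergence theorem gives, for smooth $f$,
$$\operatorname*{avg}_{|e|=|d|}e^lf(e)=\frac{|d|^2}p\operatorname*{avg}_{|e|\le|d|}\partial_lf(e). \tag{A.4}$$
Let $\hat u\asymp u$ be defined like $u$, with the exponentials replaced by $\psi_0$ and the $\psi_j$. Applying (A.4) to $f(e)=\psi_0(a-\kappa e-c)$ yields
$$\frac\kappa p\,\frac{\partial\hat u}{\partial c^l}=\int\bar F\,d\pi=-\int\omega H\,d\zeta .$$

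Now
$$|\omega|\le Ce^{-(A-1/2)|v|^2-2|s-c|}\prod_je^{-\lambda_j|z_j-y_j|}.$$
Apply Lemma A.2 with $\epsilon e^{-|v|^2}$ in place of $\epsilon$. The term containing $M$ contributes at most
$$C\epsilon\int|d|^2\exp\Big\{-\Big(m_*-\frac1{A+1/4}\Big)|d|^2+C_1|d|-2|a-c|\Big\}\prod_je^{-\lambda_j|\mu_j-y_j|}\,d\pi .$$
This is at most $C\epsilon u$, because $1/(A+1/4)<1/A$. By the choice of $A$ and slow variation, the other term contributes at most $C\epsilon^{-1-\eta}r(c;y)$. Hence
$$|\nabla_c\hat u|\le C\epsilon\hat u+C\epsilon^{-1-\eta}r .$$
Gronwall's inequality along $[c,c']$, with $\epsilon=1/\langle c-c'\rangle$, proves (a). The bound by $\rho$ follows from slow variation, by integrating over a unit neighbourhood of the segment. ∎

For (b), fix $y=(y_4,\dots,y_K)$ and write $\rho=\rho(y)$. Let $\psi=e^{-|\cdot|}*e^{-m|\cdot|^2/2}$, and let $\pi_0$ be the marginal of $\prod_{j\ge4}\psi(\mu_j-y_j)\,d\pi$ on the first three means. It is symmetric. Until the end of the proof of (b), $\mu=(\mu_1,\mu_2,\mu_3)$, and $\mu+c$ means that $c$ is added to each of them. Put
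$$Q=m_*|d|^2+\frac{|a|^2}{2\kappa}+\frac m2|\mu_3|^2=\frac m2|\mu|^2+\frac12|\mu_1|^2,\qquad W=\int|d|^2e^{-0.95Q}\,d\pi_0 .$$
Call $F$ *narrow* if it is a polynomial times $e^{-Q-Q'}$, where $Q'$ is a positive definite quadratic form.

**Lemma A.3.** *For each narrow $F$ there are $\nu_F$ and $C_F$, depending only on $F,m,p,K$, such that*
$$\Big|\int(F-\bar F)\,d\pi_0\Big|\le\epsilon W+C_F\epsilon^{-\nu_F}\rho,\qquad0<\epsilon\le1 .$$

*Proof.* Let $e_\xi=e^{\xi\cdot\mu-Q}$ and $Z(\xi)=\int(e_\xi-\bar e_\xi)\,d\pi_0$. The integrand is smooth and vanishes at $d=0$. Symmetrizing it on $|d|\le1$, as for (A.3), gives for complex $\xi$
$$|Z(\xi)|\le C\langle\xi\rangle^2e^{C|\operatorname{Re}\xi|^2}W. \tag{A.5}$$

For real $\xi$, write $\xi\cdot\mu=2d\cdot v+s\cdot a/\kappa+mz_3\cdot\mu_3$. Then
$$Z(\xi)=e^{|s|^2/(2\kappa)+m|z_3|^2/2}\int H(\zeta)\prod_{j\ge4}e^{-|z_j-y_j|}\,dz_4\cdots dz_K .$$
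Lemma A.2 with $\eta=1$, together with $r(s;z_3,y)\le C\rho$, gives
$$|Z(\xi)|\le Ce^{C|\xi|^2}(\epsilon^2W+\epsilon^{-4}\rho).$$
Apply Lemma A.1 with exponent 1 at the scale $\langle\xi\rangle$. For real $\xi$ we obtain
$$|Z(i\xi)|\le Ce^{C|\xi|^2}(\epsilon W+\epsilon^{-5}\rho). \tag{A.6}$$

By Fourier inversion, $F=\int\hat F(\xi)e_{i\xi}\,d\xi$ for a function $\hat F$ with Gaussian decay. The quantity to be bounded is therefore $\int\hat F(\xi)Z(i\xi)\,d\xi$. Use (A.6) where $e^{C|\xi|^2}\le\epsilon^{-1/2}$, and (A.5) elsewhere. The result is at most $C_F(\epsilon^{\gamma}W+\epsilon^{-6}\rho)$ for some $\gamma>0$. Renaming $\epsilon$ proves the lemma. ∎

**Proof of (b).** *Step 1: a translation of all three means.* Let $\iota$ be the map $(a,d,\mu_3)\mapsto(a,-d,\mu_3)$. Followed by the exchange of $\mu_1$ and $\mu_2$, it sends $(b,d)$ to $(b+2\kappa d,d)$. The $(2m+1)$th power of this composition is
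$$\sigma_{12}:(\mu_1,\mu_2,\mu_3)\mapsto(2\mu_1-\mu_2,\ \mu_1,\ \mu_3).$$
Define $\sigma_{23}$ in the same way on the last two means. These are the Burau matrices of the three-strand braid group at parameter $-1$. Direct multiplication gives
$$(\sigma_{23}\sigma_{12})^3:\ \mu_j\mapsto2(\mu_1-\mu_2+\mu_3)-\mu_j,\qquad j=1,2,3 .$$
Follow this reflection by the same one with the labels 1 and 2 exchanged. The result is $\mathcal T\mu=\mu+8d$. Thus $\mathcal T$ is a finite composition of $\iota$ and permutations.

*Step 2: a gradient bound.* Define
$$F=d^le^{-B(|d|^2+|\mu_3-a|^2+|a|^2)},$$
$$w_0=|d|^2e^{-B(|d|^2+|\mu_3-a|^2)}\operatorname*{avg}_{|t|\le8|d|}e^{-B|a+t|^2}.$$
Choose $B$, independently of $\eta$, so large that $w_0\le|d|^2e^{-2m|\mu|^2}$ and all the intermediate compositions from $F$ to $F\circ\mathcal T$ are narrow.

Since $\overline{F'\circ\iota}=\overline{F'}$ for any $F'$, Lemma A.3 bounds the change in the integral at each application of $\iota$. Permutations do not change the integral. Also $\bar F=0$. Passing from $\bar F$ to $F$, then to $F\circ\mathcal T$, and then to its average, we find
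$$\Big|\int\overline{F\circ\mathcal T}\,d\pi_0\Big|\le C\epsilon W+C\epsilon^{-\nu_0}\rho,$$
with $\nu_0$ independent of $\eta$.

Put $N(c)=\int w_0(\mu-c)\,d\pi_0$. By (A.4), the integral on the left equals $-(8/p)\,\partial_lN(0)$. Translating the whole problem gives
$$|\nabla N(c)|\le C\epsilon\int|d|^2e^{-0.95Q(\mu-c)}\,d\pi_0+C\epsilon^{-\nu_0}\rho. \tag{A.7}$$

*Step 3: comparison of kernels.* Let $w=k(d,a)e^{-4|\mu_3|}$ and
$$w_1=\iint e^{-|t|-2|t'|}\,k(d,a-t)\,e^{-4|\mu_3-t'|}\,dt\,dt'.$$
Then
$$w_1\asymp|d|^2e^{-\beta|d|^2-2|\mu_3|}\operatorname*{avg}_{|t|\le\kappa|d|}e^{-|a+t|}.$$
Let $w_*$ be the sum of $w_1$ over the six permutations. With $d_{ij}=|\mu_i-\mu_j|/2$,
$$w_*\ge C^{-1}\sum_{i<j}d_{ij}^2\,e^{-\beta d_{ij}^2-C|\mu|}. \tag{A.8}$$
We claim that, for every $\epsilon>0$,
$$w_0\le Cw,\qquad |d|^2e^{-0.95Q}\le Cw_*,\qquad w\le C_\epsilon w_0+\epsilon w_*. \tag{A.9}$$

The first inequality follows from the choice of $B$.

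For the second, let $d_*$ be the middle one of the three $d_{ij}$. Then $|d|\le2d_*$ and
$$Q\ge\frac{2m}3\sum_{i<j}d_{ij}^2\ge\frac{4m}3d_*^2.$$
Since $m\ge2$, we have $\beta<m_*\le6m/5$, and so $\beta d_*^2\le0.9Q$. Now use (A.8).

For the third, observe that $w\le Ce^{-L}w_1$ if $|a|\ge\kappa|d|+L$ or $|\mu_3|\ge L$. Fix $L$ with $Ce^{-L}\le\epsilon$. At all other points $|b|\le0.4|d|+L$ and $|\mu_3|\le L$, so
$$0.3|d|-L\le d_{13}\le0.7|d|+L .$$
There the term $(1,3)$ in (A.8) gives $w\le\epsilon w_*$ once $|d|$ is large. The remaining set is bounded, and on it $w\le|d|^2\le C_\epsilon w_0$. This proves (A.9).

*Step 4: conclusion.* Define
$$u'(c,t)=\int k(d,a-c)e^{-4|\mu_3-t|}\,d\pi_0,\qquad U(c)=u'(c,c),\qquad U_*(c)=\int w_*(\mu-c)\,d\pi_0 .$$
Part (a) applies to $u'$. By symmetry and (a),
$$U_*(c)=6\iint e^{-|t|-2|t'|}u'(c+t,c+t')\,dt\,dt'\le C\int e^{-2|t'|}U(c+t')\,dt'+C\rho .$$

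Let a tilde denote convolution with $e^{-|\cdot|}$. All these functions are bounded, since $\pi$ is finite. The last display gives $\tilde U_*\le C(\tilde U+\rho)$. By (A.9), we have $\tilde N\le C\tilde U$ and $\tilde U\le C_\epsilon\tilde N+\epsilon\tilde U_*$. A small fixed $\epsilon$ therefore gives
$$\tilde U+\rho\asymp\tilde N+\rho .$$
Moreover, $u(c;c,y)\asymp\int e^{-|t|}u'(c,c+t)\,dt$. Using (a) in both directions, we get
$$u(c;c,y)+\rho\asymp\tilde U(c)+\rho .$$
Finally, (A.7) and (A.9) give $|\nabla\tilde N|\le C\epsilon\tilde N+C\epsilon^{-\nu_0}\rho$ for all $\epsilon\in(0,1]$. Gronwall's inequality with $\epsilon=1/\langle c-c'\rangle$ proves (b), with $\nu=\nu_0+1$. ∎

**Proof of (c).** Put $D=\langle c-c'\rangle^{1+\eta}\rho(c',y)$. For $t=(t_3,t_4)$, let
$$V(t)=u(c;c'+t_3,c'+t_4,y).$$
Move the pair to $c'+t_3$ by (a), and carry that mean to $c'+t_3'$ by (b). Do the same for the fourth mean, and return the pair to $c$. By symmetry and slow variation,
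$$V(t)\le CV(t')+Ce^{C(|t|+|t'|)^{1/2}}D .$$
Let $V_+=\int e^{-(|t_3|+|t_4|)/2}V(t)\,dt$. For a unit vector $e_1$ and $L\ge1$, it follows that
$$V_+\le CV(Le_1,-Le_1)+C_LD, \tag{A.10}$$
where the first constant does not depend on $L$.

Write $q_j=\mu_j-c'$. Up to constants, $V_+$ is the integral defining $V(0)$ with its factor $e^{-|q_3|-|q_4|}$ replaced by $e^{-(|q_3|+|q_4|)/2}$. In particular $V(0)\le CV_+$. If $|q_3-q_4|\le1$ or $|q_3|+|q_4|\ge6L$, the triangle inequality gives
$$e^{-|q_3-Le_1|-|q_4+Le_1|}\le Ce^{-L}e^{-(|q_3|+|q_4|)/2}.$$
On the remaining set, the kernel $k$ for the pair $(\mu_3,\mu_4)$, centred at $c'$, is at least $1/C_L$. Also $k(d,a-c)\le Ce^{-|\mu_1-c|-|\mu_2-c|}$ everywhere. Exchanging the labels of the two pairs, we obtain
$$V(Le_1,-Le_1)\le Ce^{-L}V_++C_L\,u(c';c,c,y).$$
Insert this in (A.10), choose $L$ large, and absorb the multiple of $V_+<\infty$. This proves (c). ∎

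### A.4 Proof of Theorem 4.1

For $L\to\infty$, put
$$\theta_L(t)=\Big(1-\frac{\log(1+t)}{\log L}\Big)_+ .$$
In dimension one or two, $\int\theta_L'(|t|)^2\,dt\le C/\log L$.

**The cases $p(K-1)\le2$.** Take $\varphi=\theta_L(|\mu|)$. Integrating out $\mu_1$ gives $\mathcal E(\varphi)\le C/\log L$.

**The case $p=2$, $K=3$.** Let $S^2=\sum_{i<j}|\mu_i-\mu_j|^2$. Let $o$ be the weighted average of the $\mu_j$ with weights proportional to $\prod_{i\ne j}|\mu_j-\mu_i|^4$, and let it be their common value if $S=0$. The map $o$ is symmetric, translation equivariant and Lipschitz.

The difference $o-\mu_3$ is $|d|^4$ times a function of the differences of the means that is smooth for $S>0$ and homogeneous of degree $-3$. Hence $|\nabla_{\mu_1}o|\le C(|d|/S)^3$.

Take $\varphi=\theta_L(|o|)\,\theta_{L'}(S)$, and use the coordinates $(o,\mu_1-\mu_2,\mu_3-\mu_2)$, which preserve volume. The function $e^{-4c_0|d|^2}(|d|/S)^6$ is integrable over the last two coordinates. Therefore
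$$\mathcal E(\varphi)\le\frac C{\log L}+\frac{CL^2}{\log L'},$$
which tends to zero for $L'=e^{L^3}$.

**The case $p=1$, $K=4$.** Put $B=(\log L)^{3/5}$ and $\|\mu\|=\max_i|\mu_i|$. Let $\chi_{ij}$ equal 1 for $|\mu_i-\mu_j|\le B$ and 0 for $|\mu_i-\mu_j|\ge2B$, with linear interpolation. Writing $\{i',j'\}$ for the pair complementary to $\{i,j\}$, define
$$\varphi_0=\theta_L(\|\mu\|)+\sum_{i<j}\chi_{ij}(1-\chi_{i'j'})\big[\theta_L(|\mu_{i'}|\vee|\mu_{j'}|)-\theta_L(\|\mu\|)\big],$$
$$\varphi=\varphi_0\,(1-\|\mu\|/L^3)_+ .$$
These functions are symmetric, uniformly bounded and uniformly Lipschitz, and they tend to 1 pointwise.

The support of $\varphi$ has volume at most $CBL^5$. The derivative of the last factor therefore contributes at most $CB/L$ to $\mathcal E$. The set $|\mu_1-\mu_2|\ge B$ contributes at most $CL^{12}e^{-c_0B^2}$. Both bounds tend to zero.

It remains to bound $\partial_1\varphi_0$ where $|\mu_1-\mu_2|<B$. Put
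$$\Theta=\frac{1\{\|\mu\|\le L+6B\}}{(1+(\|\mu\|-6B)_+)\log L}.$$

If $\mu_3$ and $\mu_4$ are both more than $3B$ from $\mu_1$, then
$$\varphi_0=\chi_{34}\,\theta_L(\|\mu\|)+(1-\chi_{34})\,\theta_L(|\mu_3|\vee|\mu_4|),$$
and so $|\partial_1\varphi_0|\le\chi_{34}\Theta$.

Otherwise three of the means are within $4B$ of each other. For any pair with $|\mu_i-\mu_j|\le2B$, every mean is then within $6B$ of $\mu_{i'}$ or $\mu_{j'}$. The corresponding bracket is at most $6B\Theta$, and its derivative is at most $2\Theta$. Since $|\nabla\chi_{ij}|\le C/B$, we get $|\partial_1\varphi_0|\le C\Theta$.

Thus $|\partial_1\varphi_0|\le C\Theta$, and the derivative vanishes unless two of $\mu_1,\mu_3,\mu_4$ are within $3B$. Integrate out $\mu_2$ and one member of that close pair. A two-dimensional integral remains, and the contribution to $\mathcal E$ is at most
$$CB\,\frac{B^2+\log L}{(\log L)^2}\to0 .\qquad∎$$

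### A.5 Proof of Theorem 5.1

Let $\pi$ be finitely supported and symmetric, with total mass $\|\pi\|$, and write $\Delta=\Delta(\pi)$. In each case we construct, for any $\Lambda\ge2$, averages $U_n$ of $u$ such that
$$U_n\le C_0U_{n+1}+C_\Lambda\Lambda^{-n/2}\Delta,\qquad U_n\le C\|\pi\|\Lambda^{-n}, \tag{A.11}$$
with $C_0\ge1$ independent of $\Lambda$.

Choosing $\Lambda=4C_0^2$ and iterating gives $U_0\le C\Delta$, because $C_0^nU_n\to0$. The average $U_0$ is over a fixed bounded set, and the kernel of $u$ is positive at $\mu^0$. Hence (3.2) follows.

The second bound in (A.11) will always follow from $\int u(c;y)\,dc\le C\|\pi\|$. For the first we use a direct consequence of the definition of $\rho$. If some of its arguments are jointly uniform on a box of volume $\mathcal V$, then, whatever the other arguments are,
$$E\rho\le C\Delta/\mathcal V. \tag{A.12}$$
All arguments not displayed below are set to zero.

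**The case $p=1$, $K\ge5$.** Take $\eta=1/(2\nu+2)$, $\ell_n=\Lambda^n$ and $L_n=\ell_n^{\nu+1}$. Let $c_1,c_2$ be uniform on $[-L_n,L_n]$ and $t$ uniform on $[-\ell_n,\ell_n]$, independently. Put
$$U_n=Eu(c_1;c_2,c_2,t).$$
Let $c_1',c_2',t'$ be independent variables of the same kind at level $n+1$. Apply parts (a), (b), (a), (c), (a) of Theorem 3.4 along the chain
$$(c_1;c_2,c_2,t)\to(t;c_2,c_2,t)\to(t';c_2,c_2,t')\to(c_1';c_2,c_2,t')$$
$$\to(c_2;c_1',c_1',t')\to(c_2';c_1',c_1',t').$$
The five multiplicative constants do not depend on $\Lambda$. The additive terms total at most
$$CL_{n+1}^{1+\eta}\{\rho(c_2,t)+\rho(c_2,t')+\rho(c_1',t')\}+C\ell_{n+1}^\nu\,\rho(c_2,c_2).$$
By (A.12), their expectation is at most
$$C_\Lambda\Big(\frac{L_n^\eta}{\ell_n}+\frac{\ell_n^\nu}{L_n}\Big)\Delta\le C_\Lambda\ell_n^{-1/2}\Delta .$$
This is (A.11).

**The case $p=2$, $K\ge4$.** Take $\eta=1/2$ and $L_n=\Lambda^n$. Let $U_n=Eu(c_1;c_2,c_2)$, with $c_1,c_2$ independent and uniform on $[-L_n,L_n]^2$. Apply (a), (c), (a) along
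$$(c_1;c_2,c_2)\to(c_1';c_2,c_2)\to(c_2;c_1',c_1')\to(c_2';c_1',c_1').$$
By (A.12), the additive terms have expectation at most $C_\Lambda L_n^{3/2}L_n^{-2}\Delta$, which gives (A.11).

**The case $p\ge3$.** Take $\eta=1/2$, $L_n=\Lambda^n$ and $U_n=Eu(c;0)$, with $c$ uniform on $[-L_n,L_n]^p$. Apply (a) with $c'=\Lambda c$. For $1\le t\le\Lambda$ we have $Er(tc;0)\le CL_n^{-p}\Delta$. The additive term therefore has expectation at most
$$C_\Lambda L_n^{5/2-p}\Delta\le C_\Lambda L_n^{-1/2}\Delta,$$
and (A.11) holds. ∎
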